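# HILBERT BASES THAT NEED MANY REDUNDANT ELEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sebő (1990) conjectured that Hilbert bases have the integer Carathéodory property, give unimodular covers, and are uncrossable. These statements are false, but each becomes true after finitely many redundant vectors are added, and Sebő asked whether few are enough.

We construct $n$-dimensional cones whose Hilbert basis has $O(n)$ elements and gives a unimodular triangulation, while the smallest uncrossable generating system has $2^{\Theta(n)}$ elements. For other cones with $O(n)$ Hilbert basis elements, every face-to-face unimodular triangulation has $2^{\Omega(\sqrt n)}$ rays. The construction also gives normal polytopes $P$ of arbitrarily large dimension such that $bP$ has no unimodular triangulation for any positive integer $b<\gamma\dim P$, where $\gamma>0$ is an absolute constant. For the integer Carathéodory property and for covers we obtain only a quadratic lower bound on the number of redundant vectors.

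## 1. Introduction

The problem of this paper comes from the last section of Sebő (1990). Having observed that every cone has *some* finite generating system satisfying his Conjectures A, B and C, he asks for one with few redundant elements. The question became more pressing when Hilbert bases turned out to violate the conjectures. We study it for these conjectures, and also for the stronger Conjecture D, which holds in every case that Sebő settles.

Cones are rational, polyhedral and pointed. Let $C$ be a full-dimensional cone for a lattice $\Lambda$ of rank $n$. A *Hilbert generating system* of $C$ is a finite set $G\subseteq C\cap\Lambda\setminus\{0\}$ whose non-negative integer combinations give all of $C\cap\Lambda$. The unique minimal one is the *Hilbert basis* $H$, and the elements of $G\setminus H$ are *redundant*.

A subset of a basis of $\Lambda$, and the cone it generates, are called *unimodular*. A *dissection* of $C$ is a cover by finitely many full-dimensional simplicial subcones with disjoint interiors. It is a *triangulation* if any two of them meet in a common face; their faces then also count as cones of the triangulation. A triangulation is *regular* if some function $\varphi:C\to\mathbb R$ is linear on each of its cones and satisfies

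$$\varphi(v+w)<\varphi(v)+\varphi(w)\quad\text{whenever no cone of the triangulation contains both } v \text{ and } w. \tag{1.1}$$

We consider four properties of $G$. Properties (A), (B) and (D) are Sebő's conjectures of the same names, without their algorithmic parts.

**(A)** Every vector of $C\cap\Lambda$ is a non-negative integer combination of at most $n$ elements of $G$.

**(B)** The cones generated by the unimodular subsets of $G$ cover $C$.

**(T)** Some of these cones form a triangulation of $C$.

**(D)** $G$ is *uncrossable*: for some $c:G\to\mathbb R$, the sum of any linearly independent, non-unimodular $I\subseteq G$ is also a non-negative integer combination of $G$ whose $c$-value exceeds $\sum_{g\in I}c(g)$.

Call a Hilbert basis $H_0=\{a_1,\dots,a_k\}$ of a full-dimensional cone $C_0\subseteq\mathbb R^d$, with lattice $\mathbb Z^d$, a *seed* if some linear function $\delta$ equals $1$ on $H_0$. We use three known seeds.

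**Example 1.** There is a seed with $k=10$, $d=6$ that violates (A), and hence (B) (Bruns and Gubeladze (1999); Bruns, Gubeladze, Henk, Martin and Weismantel (1999)).

**Example 2.** There is a seed with $k=15$, $d=10$ that violates (D) (Ohsugi and Hibi (1999)) and satisfies (T) (Firla and Ziegler (1999)).

**Example 3.** There is a seed that satisfies (B) and violates (T) (Firla and Ziegler (1999); see also Haase, Paffenholz, Piechnik and Santos (2021), Section 1.2.5).

Direct sums of these examples need a number of redundant elements proportional to $|H|$. We know of no earlier lower bound of larger order, for any of the four properties. Bakhtary (2026) bounds the number of rays needed to make certain *given* fans projective; in our problem the triangulation can be chosen freely.

We obtain families of cones with the following behaviour.

| Property required of $G$ | Property of $H$ | Size of $H$ | Lower bound on the size of $G$ |
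|---|---|---|---|
| (D) | (T) | $O(n)$ | $2^{\Omega(n)}$, and $2^{O(n)}$ suffices |
| (D) | (T) | $N\to\infty$, with $n$ fixed | $N^{\Omega(n)}$ |
| (T) | (B) | $O(n)$ | $2^{\Omega(\sqrt n)}$ |
| (A) or (B) | | $N\to\infty$ | $N^2/10^4$ |

In toric geometry, unimodular triangulations are resolutions, the regular ones are the projective resolutions, and $H$ lists the essential divisors in the sense of Bouvier and Gonzalez-Sprinberg (1995). The first line thus gives singularities that can be resolved using their $O(n)$ essential divisors, while every projective toric resolution has exponentially many invariant divisors.

Section 2 contains the construction and Section 3 the bounds for (D) and (T). In Section 4 we bound the length of the new vectors, with an application to multiples of polytopes. Property (A) is treated in Section 5.

We close the introduction with a standard reformulation of uncrossability, essentially Sebő's Theorem 3.2. It shows that (D) $\Rightarrow$ (T) $\Rightarrow$ (B) $\Rightarrow$ (A).

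**Lemma 1.1** *The following are equivalent for a Hilbert generating system $G$.*

*(i) $G$ is uncrossable.*

*(ii) $C$ has a regular unimodular triangulation with generators in $G$.*

*(iii) For some $c$, the program $\max\{\sum\lambda_gc(g):\sum\lambda_gg=w,\ \lambda\ge0\}$ has a unique optimal solution for every $w\in C$, and this solution is integer if $w\in\Lambda$.*

**Proof.** Uncrossability is certified by finitely many strict inequalities, so in (i) we may take $c$ generic. The supports of the optimal solutions then form a regular triangulation (see De Loera, Rambau and Santos (2010)). If a support were not unimodular, replacing a small multiple of its sum would improve the solution. This gives (ii).

For (ii) $\Rightarrow$ (iii), take $c=-\varphi$ on the generators of the triangulation and $c=-\varphi-1$ on the rest of $G$.

Assume (iii), and let $I$ be linearly independent. If the all-one combination of $I$ is optimal, then by complementary slackness so is every non-negative combination of $I$. Integrality then implies that $I$ is unimodular. Otherwise the optimal solution for the sum of $I$ is the better integer combination required in (i).

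Q.E.D.

## 2. Splitting and colouring

Fix a seed $H_0$ and an integer $m\ge2$. We apply two operations to it. The first will force some new vector to have a large support, and the second will turn one such vector into many.

Both operations are known. The first repeats the coordinates of Sebő's Hilbert kernel and corresponds to the canonical extensions of Ewald (1986). The second is a nested configuration in the sense of Aoki, Hibi, Ohsugi and Takemura (2008); see also Haase et al. (2021), Section 2.3.

**Splitting.** Let $\Lambda_m=\mathbb Z^d\oplus\mathbb Z^{k(m-1)}$, and regard $C_0$ as lying in the first summand. Let $a_{j,i}$ ($1\le j\le k$, $1\le i<m$) be the unit vectors of the second summand, and define $a_{j,m}$ by

$$a_j=a_{j,1}+\dots+a_{j,m}.$$

We call $a_{j,i}$ the *piece* in *row* $j$ and *column* $i$. The pieces generate the lattice $\Lambda_m$ and a cone $C_m$. Their linear relations are as follows:

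$$\sum_{j,i}x_{j,i}a_{j,i}=0\iff x_{j,i}=y_j\text{ for all }j,i,\text{ where }\sum_jy_ja_j=0. \tag{2.1}$$

Applying $\delta$ shows that $\sum_j y_j=0$ in (2.1). So there is a linear function $\ell_i$ that is $1$ on the pieces of column $i$ and $0$ on the others. Put $\deg=\ell_1+\dots+\ell_m$. All pieces have degree $1$, and $\deg=m\delta$ on $C_0$.

Every $w\in C_m$ has a unique *normal form*

$$w=u+z,\qquad u\in C_0,\qquad z=\sum_{p\text{ piece}}z_pp,\qquad \min\{z_p:p\text{ in row }j\}=0\ \text{ for all } j. \tag{2.2}$$

To find it, subtract the row minima from any non-negative representation of $w$ by pieces. It is unique because the differences $z_p-z_{p'}$ within a row are integer linear functions of $w$. For the same reason, $u$ and all $z_p$ are integer if $w\in\Lambda_m$. Hence the pieces form the Hilbert basis of $C_m$.

A *transversal* is a set $t$ containing exactly one piece of each row. Let $F_t$ be the cone generated by the pieces outside $t$. By (2.1) there is a linear map $\pi_t$ that sends the piece of $t$ in row $j$ to $a_j$, and the pieces outside $t$ to $0$. It is the identity on $\mathbb R^d$ and maps $C_m$ onto $C_0$.

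The $k(m-1)$ pieces outside $t$ generate $\Lambda_m$ together with $\mathbb Z^d$, so they form a basis of $\Lambda_m\cap\ker\pi_t$. Since $F_t=\{w\in C_m:\delta(\pi_tw)=0\}$, it is a simplicial face of $C_m$.

The *spread* of $w\in C_m$ is the number of indices $i$ with $\ell_i(w)>0$. If it is less than $m$, all non-negative representations of $w$ by pieces vanish on a common column, so by (2.1) there is only one. We write $\operatorname{supp}w$ for the set of pieces it uses. In each row their number is at most the spread of $w$.

**Colouring.** Let $\Pi\subseteq\mathbb R^h$ ($h\ge0$) be an $h$-dimensional lattice polytope with $q$ vertices that has a unimodular triangulation. Define

$$C_{m,\Pi}=\{(w,y_1,\dots,y_m):w\in C_m,\ y_i\in\ell_i(w)\Pi\},$$

with lattice $\Lambda_m\oplus\mathbb Z^{hm}$. Its dimension is $n=d+k(m-1)+hm$. The spread of $(w,y)$ means the spread of $w$.

For a piece $p$ in column $i$ and a *colour* $f\in\Pi\cap\mathbb Z^h$, let $[p,f]$ be the vector $(p,y)$ with $y_i=f$ and all other components of $y$ zero. Let $H_{m,\Pi}$ be the set of these $km\,|\Pi\cap\mathbb Z^h|$ vectors.

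**Lemma 2.1** *$H_{m,\Pi}$ is the Hilbert basis of $C_{m,\Pi}$. If $H_0$ satisfies (B), or (T), then so does $H_{m,\Pi}$.*

**Proof.** Fix a unimodular triangulation of $\Pi$ and an order of the colours. We represent $(w,y)\in C_{m,\Pi}$ in three steps.

1. Take the normal form of $w$, write $u=\sum\lambda_ja_j$ with $\lambda\ge0$, and put $x_p=z_p+\lambda_j$ for $p$ in row $j$.
2. Write $y_i=\sum_f\mu_{i,f}f$, where $\mu_{i,f}\ge0$, $\sum_f\mu_{i,f}=\ell_i(w)$, and the colours used span a simplex of the triangulation of $\Pi$.
3. For each column $i$, solve the transportation problem with supplies $x_p$ ($p$ in column $i$) and demands $\mu_{i,f}$ by the north-west corner rule. Its entries are the coefficients of the vectors $[p,f]$.

If $(w,y)$ and $\lambda$ are integer, so is the result. All vectors of $H_{m,\Pi}$ have degree $1$, and the first statement follows.

Let $\mathcal T$ be a unimodular triangulation of $C_0$ with generators in $H_0$. Call $S\subseteq H_{m,\Pi}$ *admissible* if:

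- the $a_j$ for which all $m$ pieces of row $j$ occur in $S$ are the generators of a cone of $\mathcal T$;
- the colours occurring in any one column span a simplex of the triangulation of $\Pi$;
- $S$ contains no pair $[a_{j,i},f']$, $[a_{j',i},f]$ with $j<j'$ and $f<f'$.

Subsets of admissible sets are admissible. A representation has admissible support exactly when it arises from the three steps with $\lambda$ supported on a cone of $\mathcal T$. Every vector of $C_{m,\Pi}$ therefore has exactly one such representation, and it is integer for lattice vectors. So the admissible sets form a unimodular triangulation.

For (B), apply the same argument with $\mathcal T$ consisting of one cone of the cover and its faces. The admissible sets are again unimodular, and their cones cover all $(w,y)$ for which $u$ lies in that cone.

Q.E.D.

**Lemma 2.2** *Let $s\ge0$ be an integer and let $R\subseteq C_{m,\Pi}$ have fewer than $q^{s+1}$ elements. Then $C_{m,\Pi}$ has a face that contains no element of $R$ of spread greater than $s$, and that is mapped onto $C_m$, isomorphically with its lattice, by $(w,y)\mapsto w$.*

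**Proof.** Each of the $q^m$ sequences $f_1,\dots,f_m$ of vertices of $\Pi$ defines a face by the equations $y_i=\ell_i(w)f_i$. This face projects isomorphically onto $C_m$. A vector in it determines $f_i$ whenever $\ell_i(w)>0$. So a vector of spread greater than $s$ lies in at most $q^{m-s-1}$ of these faces, and such vectors of $R$ cannot meet all of them.

Q.E.D.

## 3. Uncrossable systems and triangulations

**Theorem 3.1** *Let $H_0$ be a seed with $k$ elements, let $m,q\ge2$, and let $G$ be a Hilbert generating system of $C_{m,\Pi}$.*

**a.** *If $H_0$ violates (D) and $G$ satisfies (D), then $|G|\ge q^{m/k}$.*

**b.** *If $H_0$ violates (T) and $G$ satisfies (T), then $|G|\ge2^{\sqrt{(m/k)\log_2q}}$.*

**Corollary** *Let $m\ge2$.*

**a.** *There is a cone of dimension $16m-5$ whose Hilbert basis has $30m$ elements and satisfies (T), while every uncrossable Hilbert generating system has at least $2^{m/15}$ elements.*

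**b.** *In the fixed dimension $17m-5$ there are cones with arbitrarily large Hilbert bases $H$ satisfying (T), for which every uncrossable Hilbert generating system has at least $(|H|/(15m))^{m/45}$ elements.*

**c.** *There are cones of dimension $n\to\infty$ whose Hilbert basis has $O(n)$ elements and satisfies (B), while every unimodular triangulation has $2^{\Omega(\sqrt n)}$ rays.*

Indeed, for a use Example 2 with $\Pi=[0,1]$, and for c use Example 3 with $\Pi=[0,1]$. For b use Example 2 with the polygon $\operatorname{conv}\{(i,i^2):0\le i<q\}$, $q\ge3$, which has $q$ vertices and at most $q^3$ lattice points. Lemma 2.1 gives the statements about the Hilbert bases.

The proof of the theorem needs two lemmas. The first says that near $F_t$, a triangulation of $C_m$ looks like a triangulation of $C_0$. We state it in the generality needed in Section 4. Given a dissection of $C_m$, call $z\in F_t$ *general* if it is not in the span of fewer than $\dim F_t$ generators of its cones.

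**Lemma 3.2** *Let $\Lambda'\subseteq\Lambda_m$ be a sublattice of finite index with $\pi_t(\Lambda')=\mathbb Z^d$. Let $\Sigma$ be a dissection of $C_m$ into cones generated by bases of $\Lambda'$, and let $z\in F_t$ be general.*

*Then the images $\pi_t(\tau)$ of the full-dimensional cones $\tau\in\Sigma$ containing $z$ form a dissection $\Sigma_z$ of $C_0$. The non-zero images of the generators of such a $\tau$ form a basis of $\mathbb Z^d$. For all $u\in C_0$ in a neighbourhood of $0$,*

$$z+u\in\tau\iff z\in\tau\text{ and }u\in\pi_t(\tau). \tag{3.1}$$

*If $\Sigma$ is a triangulation, or a regular triangulation, then so is $\Sigma_z$.*

**Proof.** Let $z\in\tau$. The face $\tau\cap F_t$ of $\tau$ contains $z$. It therefore has $\dim F_t$ generators, and $z$ has positive coefficients on all of them. They span $\ker\pi_t$. The images of the other $d$ generators generate $\pi_t(\Lambda')=\mathbb Z^d$, so they form a basis.

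For small $u$, the vector $z+u$ lies in $\tau$ exactly when its coefficients on these $d$ generators are non-negative, that is, when $u\in\pi_t(\tau)$. The same holds for interiors. Cones not containing $z$ have positive distance from it. This proves (3.1). Since $z+C_0\subseteq C_m$, it also proves that $\Sigma_z$ is a dissection.

By (3.1), $\pi_t(\tau)\cap\pi_t(\tau')=\pi_t(\tau\cap\tau')$ for cones containing $z$. If $\Sigma$ is a triangulation, this is a common face of the two images. If $\varphi$ satisfies (1.1) for $\Sigma$, then its directional derivative at $z$ satisfies (1.1) for $\Sigma_z$, as one sees by applying (1.1) to $z+\varepsilon u$ and $z+\varepsilon u'$.

Q.E.D.

The second lemma chooses $t$ and $z$ so that $\Sigma_z$ has no rays besides those of $H_0$. We identify a ray with any vector generating it. A ray $r$ of a triangulation $\Sigma$ is *adjacent* to $\sigma\in\Sigma$ if $\sigma+\mathbb R_+r\in\Sigma$.

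**Lemma 3.3** *Let $\Sigma$ be a triangulation of $C_m$ with $\rho$ rays, all of spread at most $s$. Suppose that either*

*(a) $\Sigma$ is regular and $ks<m$, or*

*(b) $ks\log_2\rho<m$.*

*Then there are a transversal $t$ and a cone $\sigma\in\Sigma$, with $\sigma\subseteq F_t$ and $\dim\sigma=\dim F_t$, such that every ray adjacent to $\sigma$ has at most one piece of $t$ in its support.*

**Proof.** In both cases $s<m$, so supports are defined. We maintain a set $D$ of pieces that contains no entire row; thus $\operatorname{cone}(D)$ is a simplicial face of $C_m$. We also maintain a cone $\sigma\in\Sigma$ with $\sigma\subseteq\operatorname{cone}(D)$ and $\dim\sigma=|D|$. Initially $D=\emptyset$ and $\sigma=\{0\}$.

An *obstacle* for a piece $p\notin D$ is a ray $r$ adjacent to $\sigma$ with

$$p\in\operatorname{supp}r\not\subseteq D\cup\{p\}.$$

Enlarging $D$ and $\sigma$, while keeping $p$ outside $D$, creates no new obstacles for $p$.

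There are $k$ rounds. Before round $j$ we have pieces $p_1,\dots,p_{j-1}\notin D$, one from each of the first $j-1$ rows, that have no obstacles. We choose any $p=p_j\notin D$ in row $j$ and remove its obstacles in steps.

Each step will add at most $s$ pieces of each row to $D$. A round will have at most one step in case (a), and at most $\log_2\rho$ steps in case (b). By the hypothesis, neither $D$ nor any of the sets $D_r$ below ever contains an entire row.

Here is one step. Let $B\neq\emptyset$ be the set of obstacles for $p$. Scale each $r\in B$ so that $r=p+v_r$, where $v_r$ is a non-negative combination of pieces other than $p$, and put $D_r=D\cup\operatorname{supp}v_r$. This set does not contain $p$. It contains no earlier $p_l$ either, since otherwise $r$ would be an obstacle for $p_l$.

Fix $z$ in the relative interior of $\sigma$. Let $\tau_r$ be the cone of $\Sigma$ whose relative interior contains $z+\varepsilon v_r$ for all small $\varepsilon>0$. Then

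$$\sigma\subseteq\tau_r\subseteq\operatorname{cone}(D_r).$$

In particular, no element of $B$ lies in $\tau_r$.

**Claim 1** *If $r,r'\in B$ are distinct and $r'$ is adjacent to $\tau_r$, then $r$ is not adjacent to $\tau_{r'}$.*

Consider

$$w=(z+\varepsilon v_r)+\varepsilon r'=(z+\varepsilon v_{r'})+\varepsilon r. \tag{3.2}$$

If both adjacencies held, $w$ would lie in the relative interiors of the two cones $\tau_r+\mathbb R_+r'$ and $\tau_{r'}+\mathbb R_+r$ of $\Sigma$. These cones would then be equal. But $r$ is an extreme ray of the second and not of the first. Claim 1 is proved.

Let $B_r$ be the set of rays in $B\setminus\{r\}$ that are adjacent to $\tau_r$.

**Claim 2** *Some $r\in B$ has $|B_r|\le(|B|-1)/2$. If $\Sigma$ is regular, some $r\in B$ has $B_r=\emptyset$.*

Claim 1 gives $\sum_r|B_r|\le\binom{|B|}2$, which proves the first statement. Now let $\varphi$ satisfy (1.1). Fix a sufficiently small $\varepsilon>0$, and choose $r\in B$ minimizing

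$$\kappa(r)=\varepsilon\varphi(r)-\varphi(z+\varepsilon v_r).$$

Suppose that $r'\in B_r$. The two summands of the first expression in (3.2) lie in a common cone. By Claim 1, those of the second do not. Hence

$$\varphi(z+\varepsilon v_r)+\varepsilon\varphi(r')=\varphi(w)<\varphi(z+\varepsilon v_{r'})+\varepsilon\varphi(r).$$

This says $\kappa(r')<\kappa(r)$, a contradiction. Claim 2 is proved.

Take $r$ as in Claim 2. Replace $D$ by $D_r$, and replace $\sigma$ by a cone of $\Sigma$ that contains $\tau_r$ and is full-dimensional in $\operatorname{cone}(D_r)$. Then $r$ is no longer an obstacle, and all remaining obstacles for $p$ belong to $B_r$.

In case (a) the round is finished. In case (b) the number $|B|+1$ has been at least halved. It was at most $\rho$ at the beginning of the round, because some ray of $\Sigma$ does not have $p$ in its support. This gives the bounds on the number of steps announced above.

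After the last round put $t=\{p_1,\dots,p_k\}$. Enlarge $D$ to the set of all pieces outside $t$, and $\sigma$ to a cone of $\Sigma$ that is full-dimensional in $F_t$. No $p_j$ has an obstacle, which is the assertion.

Q.E.D.

**Proof of Theorem 3.1.** Take a unimodular triangulation of $C_{m,\Pi}$ with generators in $G$. In case a it can be taken regular, by Lemma 1.1. Put $s=\lfloor\log_q|G|\rfloor$ and restrict the triangulation to the face given by Lemma 2.2. We obtain a unimodular triangulation $\Sigma$ of $C_m$, regular in case a, with at most $|G|$ rays, all of spread at most $s$.

Suppose that the asserted bound fails. Then $ks<m$ in case a, and $ks\log_2|G|<m$ in case b. Take $t$ and $\sigma$ from Lemma 3.3, and a general point $z\in\sigma$. The generators of the cones containing $z$ are adjacent to $\sigma$, so $\pi_t$ maps each of them to a non-negative multiple of some $a_j$.

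By Lemma 3.2 the non-zero images are primitive integer vectors. So are the $a_j$, since $\delta(a_j)=1$. Thus $\Sigma_z$ is a unimodular triangulation of $C_0$ with generators in $H_0$, and it is regular in case a. This contradicts the assumption on $H_0$.

Q.E.D.

For the cones in part a of the Corollary, exponential growth is the correct order.

**Theorem 3.4** *For a fixed seed and $\Pi=[0,1]$, the cone $C_{m,\Pi}$ has an uncrossable Hilbert generating system with $2^{O(m)}$ elements.*

**Proof.** Every cone has a regular unimodular triangulation (Cox, Little and Schenck (2011), Theorem 11.1.9). So $C_0$ has a generating system $G_0$ with an objective function $c_0$ as in Lemma 1.1(iii). Let $R=\{r_1,r_2,\dots\}$ consist of $G_0$ and the pieces. For $r\in R$ let $Q_r=\prod_i[0,\ell_i(r)]$, and put

$$G=\{(r,y):r\in R,\ y\in Q_r\cap\mathbb Z^m\}.$$

Then $|G|\le2km+|G_0|(1+\max_{g\in G_0}\delta(g))^m$.

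In a non-negative representation of $(w,y)$ by $G$, let $\lambda_r$ be the total coefficient of the vectors $(r,\cdot)$, and let $y^r\in\lambda_rQ_r$ be their contribution to $y$. Every $\lambda\ge0$ with $\sum\lambda_rr=w$ occurs, because $\sum\lambda_rQ_r=\prod_i[0,\ell_i(w)]$. We optimize four linear functions in succession.

1. Maximize $\sum_{g\in G_0}\lambda_g\delta(g)$. This forces $\sum_{g\in G_0}\lambda_gg=u$ and $\lambda_p=z_p$, as in (2.2).
2. Maximize $\sum_{g\in G_0}\lambda_gc_0(g)$. This determines $\lambda$.
3. Minimize $\sum_\nu\nu\sum_iy_i^{r_\nu}$. This determines the vectors $y^r$ greedily, coordinate by coordinate.
4. Optimize weights that induce a regular unimodular triangulation of each box $Q_r$. This determines all coefficients.

If $(w,y)$ is a lattice vector, each step gives integer values. The polytopes of representations have only finitely many edge directions altogether. Hence a single objective function produces this lexicographic optimum for all $(w,y)$, and Lemma 1.1 applies.

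Q.E.D.

## 4. Multiples of polytopes

A lattice polytope $P$ is *normal* if, for every positive integer $b$, each lattice point of $bP$ is a sum of $b$ lattice points of $P$. Some multiple of every lattice polytope has a unimodular triangulation (Kempf, Knudsen, Mumford and Saint-Donat (1973)). For unimodular covers, every integer factor $b\ge2\dim P$ works (Oertel and Wengiel (2026)).

Factors of order $\dim P$ are known to be necessary in general. In the examples we know, the reason is that smaller multiples are not even normal (Ewald and Wessels (1991); Cox, Haase, Hibi and Higashitani (2014)). We show that triangulations need such factors even for normal polytopes.

**Theorem 4.1** *There is a constant $\gamma>0$ with the following properties.*

**a.** *For every $m\ge2$ there is a normal polytope $P$ of dimension $10m-5$ with $10m$ vertices such that $bP$ has no dissection into unimodular simplices for any positive integer $b<\gamma\dim P$.*

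**b.** *There are polytopes $P$ of arbitrarily large dimension that are covered by unimodular simplices, such that $bP$ has no unimodular triangulation for any positive integer $b<\gamma\dim P$.*

The cones over the polytopes in part a have Hilbert bases with just $n+4$ elements. This should be compared with Sebő's Theorem 2.3, which treats $n+1$ elements.

**Lemma 4.2** *Suppose that $C_0$ has no unimodular triangulation with generators in $H_0$. Then there is $\gamma_0>0$, depending only on $H_0$, with the following property. Let $\Lambda'\subseteq\Lambda_m$ have finite index and satisfy $\pi_t(\Lambda')=\mathbb Z^d$ for all $t$. Then every triangulation of $C_m$ into cones generated by bases of $\Lambda'$ has a generator of degree at least $\gamma_0m$.*

*The same holds with "dissection" in place of "triangulation" in both places.*

**Proof.** Let $\Sigma$ be the given triangulation or dissection, and let $b$ be the largest degree of a generator. We may suppose $b<m$. Each generator then has a unique expression $r=\sum_pr_pp$ by pieces, with non-negative integers $r_p$.

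Choose a random $w\in C_m$ with density proportional to $\exp(-\deg w)$. We describe $w$ in two ways.

*By the normal form.* Almost surely the pieces with $z_p=0$ in (2.2) form a transversal $t$. Given $t$, the other $z_p$ are independent exponential variables of rate $1$. The vector $u$ is independent of $t$ and $z$, and has density proportional to $\exp(-m\delta(u))$ on $C_0$. Thus $u/\delta(u)$ is uniform on $\operatorname{conv}(H_0)$ and independent of $\delta(u)$, and

$$\Pr(m\delta(u)\le\varepsilon)\sim\varepsilon^d/d!\qquad(\varepsilon\to0). \tag{4.1}$$

*By $\Sigma$.* Almost surely $w$ lies in exactly one full-dimensional cone $\tau$ of $\Sigma$. Given $\tau$, we have $w=\sum_r\lambda_rr$, where the $\lambda_r$ are independent exponential variables of rates $\deg r\le b$. Write $\Pr_\tau$ for this conditional distribution. Put $x_p=\sum_r\lambda_rr_p$ and $x(T)=\sum_{p\in T}x_p$.

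Since $z$ arises from $x$ by subtracting the row minima,

$$x_p\ge z_p,\qquad x(t)=\delta(u). \tag{4.2}$$

**Claim 1** *If a set $T$ of pieces meets the supports of at least $l\ge1$ generators of $\tau$, and $0<\alpha\le\beta\le1/b$, then*

$${\Pr}_\tau(x(T)\le\alpha)\le3(\alpha/\beta)^l\,{\Pr}_\tau(x(T)\le\beta).$$

Let $J$ be the set of these generators. In the variables $\lambda_r$ ($r\in J$), the two events are homothetic simplices with volume ratio $(\alpha/\beta)^{|J|}$. On the larger one, $\sum_{r\in J}\lambda_r\deg r\le b\,x(T)\le1$. So the density varies there by a factor less than $3$, and Claim 1 follows.

Call a piece *shared* in $\tau$ if it occurs in at least two generators of $\tau$. Call it a *twin* if it occurs in exactly one generator, and some other piece also occurs in that generator only. Shared pieces and twins are *exceptional*.

There are at most $2k$ twins. Indeed, the matrix $(r_p)$ has $km$ rows and rank $km-k+d$. A group of $l\ge2$ twins in one generator gives $l$ proportional rows, and so contributes $l-1\ge l/2$ to the rank deficiency $k-d$.

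Let $A$ be the event that $x_p\le1/m$ for some piece $p$ that is exceptional in $\tau$.

**Claim 2** $\Pr(A)\le8kb/m$.

By (4.2), the expected number of pieces with $x_p\le1/b$ is at most $k+km/b\le2km/b$. By Claim 1 with $l=2$, the expected number of shared pieces with $x_p\le1/m$ is therefore at most

$$3(b/m)^2\cdot2km/b=6kb/m.$$

A twin $p$ in the generator $r$ has $x_p\ge\lambda_r$, so $\Pr_\tau(x_p\le1/m)\le b/m$. The twins thus contribute at most $2kb/m$. Claim 2 is proved.

Call a transversal *bad* for $\tau$ if it contains an exceptional piece. For $0<\varepsilon\le1$, let $E_\varepsilon$ be the event that $m\delta(u)\le\varepsilon$ and $t$ is bad for $\tau$. We estimate its probability from both sides.

*Upper bound.* Let $Y$ be the number of pieces with $z_p\le1/m$. Then $Y-k$ is binomial with mean at most $k$, so $\mathbb E\,Y^{2k}\le K$ for a constant $K$ depending only on $k$.

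Every transversal $t'$ meets the supports of at least $d$ generators of $\tau$, because $\pi_{t'}(\tau)$ has dimension $d$. By (4.2), a union bound over $t'$, and Claim 1,

$$\Pr(E_\varepsilon)\le3\varepsilon^d\,\mathbb E\,\big|\{t':t'\text{ is bad for }\tau,\ x(t')\le1/m\}\big|.$$

The set on the right is empty unless $A$ occurs, and by (4.2) it has at most $Y^k$ elements. The Cauchy–Schwarz inequality and Claim 2 give

$$\Pr(E_\varepsilon)\le3\varepsilon^d\sqrt{8kKb/m}. \tag{4.3}$$

*Lower bound.* There are finitely many families of cones generated by subsets of $H_0$. So there is $\eta>0$, depending only on $H_0$, such that each family not covering $C_0$ misses at least the fraction $\eta$ of the volume of $\operatorname{conv}(H_0)$.

Condition on $t$ and $z$; almost surely $z$ is general. If $z\in\tau$ and $t$ is not bad for $\tau$, then no generator of $\tau$ contains two pieces of $t$. As in the proof of Theorem 3.1, the cone $\pi_t(\tau)$ is then generated by a unimodular subset of $H_0$. By Lemma 3.2 and the assumption on $H_0$, these cones cannot cover $C_0$.

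The images of the remaining cones containing $z$, those for which $t$ is bad, therefore cover at least the fraction $\eta$ of $\operatorname{conv}(H_0)$. By (3.1), for all $\varepsilon$ below a positive threshold depending on $z$,

$$\Pr(E_\varepsilon\mid t,z)\ge\eta\Pr(m\delta(u)\le\varepsilon).$$

Fatou's lemma and (4.1) give $\liminf_{\varepsilon\to0}\varepsilon^{-d}\Pr(E_\varepsilon)\ge\eta/d!$.

Comparing this with (4.3), we obtain $b/m\ge\eta^2/(72kK(d!)^2)$.

Q.E.D.

**Proof of Theorem 4.1.** Let $P$ be the convex hull of the pieces, a lattice polytope in the hyperplane $\deg=1$. It has $km$ vertices and dimension $km-k+d-1$. It is normal because the pieces form the Hilbert basis of $C_m$.

The vertices of a unimodular simplex of $bP$ have degree $b$ and form a basis of

$$\Lambda'=\{w\in\Lambda_m:\deg w\equiv0\pmod b\}.$$

Adding a piece outside $t$ raises the degree by $1$ and does not change the image under $\pi_t$. Hence $\pi_t(\Lambda')=\mathbb Z^d$, and Lemma 4.2 applies.

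For a use Example 1, which has no unimodular cover, and hence no unimodular dissection, with generators in $H_0$. For b use Example 3. In that case $P$ has a unimodular cover by Lemma 2.1, applied with $\Pi$ a single point.

Q.E.D.

## 5. Other remarks

### I. The integer Carathéodory property

The arguments of Sections 3 and 4 require that the cones do not overlap. For (A) and (B) we can prove much less, though enough to show that linearly many redundant elements do not suffice.

**Theorem 5.1** *For every $q\ge2$ there is a cone of dimension $10q+86$ whose Hilbert basis has $100q$ elements, and for which every Hilbert generating system satisfying (A) has at least $q^2$ redundant elements.*

We use the following fact from Bruns and Gubeladze (1999), Theorem 6.1. We include their argument because our generating system need not be minimal.

**Lemma** *If $G$ satisfies (A), then every $w\in C\cap\Lambda$ is a non-negative integer combination of linearly independent elements of $G$.*

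**Proof.** Let $M$ be a common multiple of the indices of all full-rank sublattices generated by subsets of $G$. There is a non-empty open cone $U\subseteq C$ that avoids every $\operatorname{cone}(I)$, $I\subseteq G$, not containing $w$. Choose $w'\in U\cap(w+M\Lambda)$ outside all hyperplanes spanned by elements of $G$.

By (A), $w'$ is a non-negative integer combination of $n$ linearly independent elements of $G$. Their cone contains $w$ by the choice of $U$. Their lattice contains $w'$ and $M\Lambda$, and hence $w$.

Q.E.D.

**Proof of Theorem 5.1.** Take $C_{m,\Pi}$ for Example 1, with $m=k=10$ and with $\Pi$ a unimodular simplex with $q$ vertices. Suppose that $G$ satisfies (A) and has fewer than $q^2$ redundant elements.

The elements of $H_{m,\Pi}$ have spread $1$. By Lemma 2.2 there is therefore a face, which we identify with $C_m$, in which all elements of $G$ have spread $1$. Let $G'$ be the set of these elements. By the Lemma, every lattice vector of $C_m$ is a non-negative integer combination of linearly independent elements of $G'$.

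Let $t=\{a_{1,1},\dots,a_{k,k}\}$. Its pieces lie in different columns, so $\pi_t$ maps each element of $G'$ to a non-negative integer multiple of some $a_j$.

Fix $u\in C_0\cap\mathbb Z^d$ and let $z\in F_t\cap\Lambda_m$. A non-negative integer representation of $u+z$ uses at most $\delta(u)$ elements of $G'\setminus F_t$, counted with multiplicity. Their sum therefore belongs to a finite set $V$ that does not depend on $z$.

Choose $z$ so that no vector $u+z-v$, $v\in V$, is in the span of fewer than $\dim F_t$ elements of $G'\cap F_t$. This excludes only finitely many proper affine subspaces of the span of $F_t$.

A linearly independent representation of $u+z$ now uses $\dim F_t$ elements of $F_t$, and hence at most $d$ others. Applying $\pi_t$ writes $u$ as a non-negative integer combination of at most $d$ elements of $H_0$. Since $u$ was arbitrary, $H_0$ satisfies (A), a contradiction.

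Q.E.D.

### II. What remains open

By Theorem 3.1, no polynomial in $n$ and $|H|$ bounds the number of redundant elements needed for (D) or (T). We do not know whether such a polynomial exists for (A) and (B), the setting in which Sebő first put the question. If it does, the generating systems attaining it cannot in general be uncrossable, and their covers cannot in general be triangulations.

We also do not know whether the square root in Theorem 3.1b can be removed. It enters at a single point, Claim 2 of Lemma 3.3. In a regular triangulation one step removes all obstacles, while in an arbitrary triangulation we can only guarantee that it removes half of them.

## References

S. Aoki, T. Hibi, H. Ohsugi, A. Takemura (2008), Gröbner bases of nested configurations, J. Algebra **320**, 2583–2593

P. Bakhtary (2026), Sharp bounds and canonical blow-ups for toric projectivization, arXiv:2605.25013

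C. Bouvier, G. Gonzalez-Sprinberg (1995), Système générateur minimal, diviseurs essentiels et G-désingularisations de variétés toriques, Tôhoku Math. J. **47**, 125–149

W. Bruns, J. Gubeladze (1999), Normality and covering properties of affine semigroups, J. Reine Angew. Math. **510**, 161–178

W. Bruns, J. Gubeladze, M. Henk, A. Martin, R. Weismantel (1999), A counterexample to an integer analogue of Carathéodory's theorem, J. Reine Angew. Math. **510**, 179–185

D. Cox, C. Haase, T. Hibi, A. Higashitani (2014), Integer decomposition property of dilated polytopes, Electron. J. Combin. **21**(4)

D. Cox, J. Little, H. Schenck (2011), Toric Varieties, American Mathematical Society

J. De Loera, J. Rambau, F. Santos (2010), Triangulations: Structures for Algorithms and Applications, Springer

G. Ewald (1986), Spherical complexes and nonprojective toric varieties, Discrete Comput. Geom. **1**, 115–122

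G. Ewald, U. Wessels (1991), On the ampleness of invertible sheaves in complete projective toric varieties, Results Math. **19**, 275–278

R. Firla, G. M. Ziegler (1999), Hilbert bases, unimodular triangulations, and binary covers of rational polyhedral cones, Discrete Comput. Geom. **21**, 205–216

C. Haase, A. Paffenholz, L. Piechnik, F. Santos (2021), Existence of unimodular triangulations – positive results, Mem. Amer. Math. Soc. **270**, no. 1321

G. Kempf, F. Knudsen, D. Mumford, B. Saint-Donat (1973), Toroidal Embeddings I, Lecture Notes in Mathematics **339**, Springer

T. Oertel, N. Wengiel (2026), Linear bounds for unimodular covers, arXiv:2612.29222

H. Ohsugi, T. Hibi (1999), A normal (0,1)-polytope none of whose regular triangulations is unimodular, Discrete Comput. Geom. **21**, 201–204

A. Sebő (1990), Hilbert bases, Carathéodory's theorem and combinatorial optimization, in: Integer Programming and Combinatorial Optimization (R. Kannan, W. R. Pulleyblank, eds.), University of Waterloo Press, 431–455
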